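# Designs with nearly uniform projections for Fréchet single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a Fréchet single index model requires smoothing along every direction of the predictor space. Its consistency theory assumes that all projections of the predictor have smooth densities that are uniformly bounded away from zero on their supports. This paper determines when such predictors exist. By a theorem of Archimedes, they exist in dimension $p\le3$. They are shown not to exist for any $p\ge4$. If smoothness is replaced by an upper bound, however, they exist in every dimension: a fractal construction yields a distribution on a convex body whose one-dimensional marginals are all uniform up to a constant factor. This phenomenon is special to a single index. For $k\ge2$, the same property can hold for all $k$-dimensional marginals if and only if $p\le k+2$.

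## 1. Introduction

Index models avoid the curse of dimensionality by replacing a predictor $X\in\mathbb R^p$ with a projection $\theta'X$. Since the direction is unknown, profile methods such as that of [10] smooth the response along every candidate direction and compare the fits. Their analysis requires the usual conditions of one-dimensional smoothing to hold for all projections at once. The most familiar condition is that the design density be bounded away from zero on a compact interval.

For responses in a metric space, the Fréchet single index model was introduced by Ghosal, Meiring and Petersen [9] and, independently, in [4], building on local Fréchet regression [13]. The consistency theorem of [9] assumes that every $\theta'X$ has a density that is bounded below on its support and has a bounded second derivative, uniformly in $\theta$. A version with an upper bound in place of smoothness is used in [2] for the monotone single index model. Each condition is mild for one direction. But the projections are marginals of a single distribution and cannot be prescribed separately.

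This paper asks whether any predictor satisfies these conditions. In $\mathbb R^3$, Archimedes supplies an example, since every projection of the uniform distribution on the sphere is uniform. Exact uniformity is known to be impossible in higher dimensions. It turns out that the obstruction persists when the marginals are only required to be smooth and bounded below, but disappears when they are only required to be comparable to uniform densities. With two or more indices, even comparability is impossible beyond the dimensions that Archimedes' example covers.

Section 2 recalls how projected densities enter local Fréchet regression. Section 3 states the results and compares them with earlier work. Section 4 discusses their scope, and Section 5 contains the proofs.

## 2. Background on Projected Predictors

Let $X$ be a bounded random vector in $\mathbb R^p$, $p\ge2$. Its law $\mu$ is called the *design*, and $\mathcal K$ denotes the convex hull of its support. For a unit vector $\theta$, let $\mathcal U_\theta=\{\theta'x:x\in\mathcal K\}$, with right endpoint $\psi(\theta)$. The density of $\theta'X$, when it exists, is written $f_\theta$. The set $\mathcal K\cap\{\theta'x\ge\psi(\theta)-t\}$ is the *cap* of depth $t$ in direction $\theta$.

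For a response $Y$ in a metric space $(\Omega,d)$, the projected Fréchet regression function of [9] is
$$g_\oplus(u,\theta)=\operatorname*{argmin}_{\omega\in\Omega}E\{d^2(Y,\omega)\mid\theta'X=u\}.$$
Given a random sample, it is estimated by minimizing $n^{-1}\sum_i\hat r_i\,d^2(Y_i,\omega)$. With $U_i=\theta'X_i-u$ and $K_h=h^{-1}K(\cdot/h)$ for a kernel $K$, the weights are
$$\hat r_i=\hat\sigma^{-2}K_h(U_i)(\hat\mu_2-\hat\mu_1U_i),\qquad \hat\mu_j=\frac1n\sum_iK_h(U_i)U_i^j,\qquad\hat\sigma^2=\hat\mu_0\hat\mu_2-\hat\mu_1^2 .$$
Bounds on $f_\theta$ serve to control these weights simultaneously in $u$ and $\theta$.

## 3. Designs with Nearly Uniform Projections

### 3.1. Definitions

Write $\Pi_E$ for the orthogonal projection onto a subspace $E$. Three conditions will be considered.

- **(B)** Every $\theta'X$ has a density, and $\sup_\theta\|f_\theta\|_\infty<\infty$.
- **(U$_k$)** There are $0<c\le C<\infty$ such that, for every $k$-dimensional subspace $E$, the vector $\Pi_EX$ has a density lying between $c$ and $C$ almost everywhere on $\Pi_E\mathcal K$.
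- **(S)** Every $\theta'X$ has a density that is twice differentiable in the interior of $\mathcal U_\theta$, with $\inf_\theta\inf_{\mathcal U_\theta}f_\theta>0$ and $\sup_\theta\sup|f_\theta''|<\infty$.

Condition (S) is part ii) of assumption (F) in [9]. Condition (U$_1$), together with convexity of the support, amounts to assumptions (A1) and (A4) in the arXiv version of [2]. Each of the three conditions implies that $\mathcal K$ has interior points.

The general form of Archimedes' theorem states that every $k$-dimensional projection of the uniform distribution on the unit sphere of $\mathbb R^{k+2}$ is uniform on a ball; see [7]. Projecting this distribution to $\mathbb R^p$ gives a design satisfying (U$_k$) whenever $k\le p\le k+2$, and one satisfying (S) whenever $p\le3$.

### 3.2. Theoretical Properties

The first result shows that, up to constants, Archimedes' theorem for one-dimensional marginals has an analogue in every dimension.

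**Theorem 1.** *For every $p\ge2$, there is an absolutely continuous design on $\mathbb R^p$ whose support is a convex body and which satisfies* (U$_1$).

For $p\ge4$, the marginals of any such design must oscillate near their endpoints. Recall that a set is *meagre* if it is a countable union of nowhere dense sets. A meagre subset of the sphere contains no nonempty open set.

**Theorem 2.** *Let $p\ge4$ and suppose* (B) *holds. Then the set of directions $\theta$ for which*
$$\lim_{t\downarrow0}\ t^{-1}P\{\theta'X\ge\psi(\theta)-t\}$$
*exists and is positive is meagre.*

No uniformity is required of this limit. Condition (B) cannot be omitted, as the uniform distribution on a segment shows.

**Corollary 1.** *A design satisfying* (S) *exists if and only if $p\le3$.*

Multiple index models lead to (U$_k$) with $k\ge2$. Here allowing a constant factor does not enlarge the range of dimensions.

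**Theorem 3.** *Let $2\le k\le p$. A design on $\mathbb R^p$ satisfying* (U$_k$) *exists if and only if $p\le k+2$.*

Thus (U$_k$) can be satisfied exactly when $k=1$ or $p\le k+2$. The next result explains why Theorem 1 cannot be proved with a familiar distribution.

**Proposition 1.** *Suppose* (U$_1$) *holds.*

(a) *$X$ does not have a bounded density.*

(b) *The boundary of $\mathcal K$ is $C^1$.*

(c) *If $p\ge4$, the Gauss curvature of $\partial\mathcal K$ vanishes almost everywhere. Consequently, $\partial\mathcal K$ is not $C^2$ and $\mathcal K$ is not semialgebraic.*

(d) *For some $\theta$, the ratio of the essential supremum of $f_\theta$ to its essential infimum on $\mathcal U_\theta$ is at least $\frac12(p/3)^{3/2}$.*

Parts (b) and (c) pull in opposite directions. A curved body has too many disjoint caps for each to receive enough mass. A polytope has few, but the mass needed near its corners makes some marginals unbounded. The construction for Theorem 1 places mass on thin plates that accumulate on a Cantor-type set. Every direction finds a plate at every depth, while a hyperplane meets few plates because their positions are generic at every scale.

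These designs provide the control of the local Fréchet weights for which density bounds are imposed.

**Corollary 2.** *Suppose* (U$_1$) *holds. Let $K\ge0$ be bounded, supported in $[-1,1]$, and bounded away from zero near the origin. If $h\to0$ and $nh/\log n\to\infty$, there are constants $c,C>0$ such that, with probability tending to one, for all $\theta$ and all $u\in\mathcal U_\theta$,*
$$ch^2\le\hat\sigma^2\le Ch^2,\qquad\frac1n\sum_i|\hat r_i|\le C,\qquad\frac c{nh}\le\frac1{n^2}\sum_i\hat r_i^2\le\frac C{nh}.$$

### 3.3. Comparison with Earlier Results

Measures with exactly uniform marginals were studied by Gardner [8], under the name of relative width measures, in connection with the plank problem. The failure of Archimedes' argument above dimension three is well known in that literature [1]. Indeed, if $X$ is centered with identity covariance and all its marginals are uniform, then $\|X\|^2\le3$, so $p=E\|X\|^2\le3$. Related exact problems are treated in [7] for prescribed projections and in [11] for the X-ray transform. The second moment argument extends to give Proposition 1(d), but it says nothing about existence when the constants are unrestricted. That is the case settled by Theorems 1–3, for which I know of no earlier result.

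Several ingredients have precedents. Fractal measures with uniformly bounded projections are constructed in [15]. The additional difficulty in Theorem 1 is to obtain a matching lower bound up to every supporting hyperplane. The proof of Theorem 2 uses the affine normalization of sublevel sets familiar from Caffarelli's work [6]. The proof of Theorem 3 shows that all small caps are round, a property whose connection with quasiconformal maps is developed in [12]. The exceptional role of $k=1$ is reminiscent of the singular quasisymmetric maps of the line in [3], although no quasiconformal theory is used below.

## 4. Discussion

The results concern the hypotheses under which index estimators have been analyzed. They do not imply that these estimators are inconsistent.

Assumption (F) of [9] also requires a density for $X$ and a Lipschitz Rosenblatt transformation. A Lipschitz map increases volume by at most a constant factor, so this density must be bounded. By Proposition 1(a), that conflicts with (S) already for $p=2$. One might hope to remove the conflict by keeping (S) and dropping the other requirements. Corollary 1 shows that this cannot succeed with four or more predictors. Theorem 2 shows further that, under (B), imposing (S) only for directions near the true index does not help. Smooth projected densities must be allowed to vanish at their endpoints, or the endpoints must be trimmed as in [10].

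The two-sided bound of [2], in contrast, can be met in every dimension, although only by unusual designs. For these designs, Corollary 2 controls the variability of the smoother. It makes no statement about bias, which depends on how the conditional law of $X$ given $\theta'X=u$ varies with $u$.

Two questions remain open. One is the growth in $p$ of the best possible ratio in Proposition 1(d), which is finite by Theorem 1. The other is whether the support in Theorem 1 can be strictly convex when $p\ge4$.

## 5. Proofs

Section 5.1 constructs a measure that has the properties required in Theorem 1 for a cone of directions. Lemmas 1 and 2 limit the number of plates met by a hyperplane, and Lemma 3 converts these counts into density bounds. Lemma 4, which excludes corners, is used for the negative results. Section 5.2 completes the proofs.

Throughout, $q=p-1$, and a point $x=(v,b)\in\mathbb R^q\times\mathbb R$ is identified with the affine function
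$$x[\xi]=v'\xi+b,\qquad\xi\in\mathbb R^q .$$
Thus $x[\xi]$ is the inner product of $x$ with $(\xi,1)$. Constants may change from line to line, and $\asymp$ denotes equality up to constant factors.

Two classical facts are used; see [14]. By John's theorem, a convex body in $\mathbb R^q$ lies between an ellipsoid and its concentric $q$-fold dilate, and the ellipsoid can be centered at the origin if the body is symmetric. By Aleksandrov's theorem, the boundary of a convex body is twice differentiable almost everywhere.

### 5.1. Lemmas 1–4 and their proofs

In this subsection, $|\cdot|$ is the maximum norm on $\mathbb R^q$. Fix $e_1,\dots,e_{2q-1}\in\mathbb Z^q$ such that the first $q$ form the standard basis and any $q$ are linearly independent.

The construction has two parameters, an integer $M\ge3$ and a number $\rho\in(0,M^{-p})$, which will be chosen in this order. Constants $C_0$ depend only on $p$ and the $e_i$. Constants $C_M$ may also depend on $M$, and $c,C$ may depend on all parameters. None depends on a level, a cell or a hyperplane. Put
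$$\epsilon_l=(\rho/M)^l,\qquad Q=[0,1]^q,\qquad Q^+=[-3,4]^q .$$
Choose numbers $\beta_{i,r}\in[1,2]$, for $1\le i\le 2q-1$ and $1\le r\le M-1$, that are algebraically independent over $\mathbb Q$.

*Walls.* A wall $W$ of level $l\ge0$ is a hyperplane in $\mathbb R^q$ that meets $Q^+$ and is the zero set of
$$L_W(\xi)=e_i'\xi-jM^{-l},\qquad j\in\mathbb Z,$$
where $M\nmid j$ if $l\ge1$. Its weight is $\alpha_W=\rho^l\beta_{i,\,j\bmod M}$ for $l\ge1$, and $\alpha_W=0$ for $l=0$. There are at most $C_0M^l$ walls of level $l$, so the weights are summable. Define
$$H(\xi)=\sum_W\alpha_W\max\{L_W(\xi),0\}.$$

*Cells.* The walls of level at most $l$ cut the interior of $Q$ into open convex cells of level $l$. Under inclusion, the cells form a finite collection of trees. A cell $\sigma$ of level $l$ lies in a grid cube $Q_\sigma$ of side $M^{-l}$. Since the $e_i$ are integer vectors, all grid cubes are divided in the same pattern up to scaling, into $N_0$ cells, say.

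At most $C_0M^j$ walls of level $l+j$ meet $Q_\sigma$, and each has $|L_W|\le C_0M^{-l}$ on $Q_\sigma$. Hence, for $j\ge1$,
$$\sum_{\substack{W\cap Q_\sigma\ne\emptyset\\ \text{level}(W)\ge l+j}}\alpha_W\sup_{Q_\sigma}|L_W|\le C_0(\rho M)^j\epsilon_l.\tag{1}$$
With the constant from (1), set $A=C_0M^2+3$.

In each cell choose a point $\phi_\sigma$ lying on no wall. Let $x_\sigma\in\mathbb R^p$ be the affine function $\sum_{W:L_W(\phi_\sigma)>0}\alpha_WL_W$. If $S(\xi,\sigma)$ is the set of walls strictly separating $\xi$ from $\phi_\sigma$, then
$$H(\xi)-x_\sigma[\xi]=\sum_{W\in S(\xi,\sigma)}\alpha_W|L_W(\xi)|.\tag{2}$$

*Plates.* For $\sigma$ of level $l$, the plate $P_\sigma\subset\mathbb R^p$ consists of the affine functions
$$x[\xi]=x_\sigma[\xi]-s-\tfrac16\epsilon_{l+1}M^l\,z'(\xi-\phi_\sigma),\qquad s\in[\epsilon_{l+1},A\epsilon_l],\quad z\in[-1/q,1/q]^q.\tag{3}$$
The last term in (3) will be called the *tilt*. Its absolute value is at most
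$$\tfrac16\epsilon_{l+1}M^l|\xi-\phi_\sigma|=\frac{\rho^{l+1}}{6M}|\xi-\phi_\sigma|.$$

Let $\nu_\sigma$ be the uniform measure of mass $\epsilon_l$ on $P_\sigma$, and let $\nu=\sum_\sigma\nu_\sigma$. This measure is absolutely continuous and has bounded support. Its total mass $N_0\sum_lM^{lq}\epsilon_l$ is finite. Condition on all variables in (3) except $s$, or except the coordinate of $z$ at which $|\xi-\phi_\sigma|$ is attained. This shows that the density of $x[\xi]$ under $\nu_\sigma$ is at most
$$\frac{C}{1+M^l|\xi-\phi_\sigma|}.\tag{4}$$

**Lemma 1.** *There is $N_1$, independent of $M$ and $\rho$, with the following property. For every $M$ and all sufficiently small $\rho$, any hyperplane in $\mathbb R^p$ meets the plates of at most $CN_1^j$ of the $j$-th generation descendants of any cell.*

*Proof.* Fix $\sigma$ of level $l$, and parametrize $Q_\sigma$ by $\zeta\in[0,1]^q$ through translation and scaling. The integers $\gamma_i=\lfloor e_i'\zeta\rfloor$ are constant on $\sigma$. The digits $r_i(\tau)=\lfloor M(e_i'\zeta-\gamma_i)\rfloor$ are constant on each child $\tau$ of $\sigma$. Define $y_\tau\in\mathbb R^p$ by
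$$y_\tau[\zeta]=\sum_i\sum_{r=1}^{r_i(\tau)}\beta_{i,r}\,(e_i'\zeta-\gamma_i-r/M).$$

We first bound the number of children for which $y_\tau$ lies on a given hyperplane $\{(v,b):\lambda'v+\kappa b=u\}$. The field $\mathbb F=\mathbb Q(\lambda,\kappa)$ has transcendence degree at most $p$. Therefore, after at most $p$ exceptional pairs $(i,r)$ are removed, the remaining $\beta_{i,r}$ are algebraically independent over $\mathbb F$. Sort the children into at most $2^p$ classes according to which exceptional pairs satisfy $r\le r_i(\tau)$.

Suppose $\tau$ and $\tilde\tau$ belong to the same class and both $y_\tau$ and $y_{\tilde\tau}$ lie on the hyperplane. Subtracting their equations gives a linear relation over $\mathbb F$ among the nonexceptional $\beta_{i,r}$. All its coefficients vanish, so
$$\lambda'e_i=\kappa(\gamma_i+r/M)\quad\text{whenever}\quad\min\{r_i(\tau),r_i(\tilde\tau)\}<r\le\max\{r_i(\tau),r_i(\tilde\tau)\}.$$
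If $\kappa\ne0$, this forces $|r_i(\tau)-r_i(\tilde\tau)|\le1$ for every $i$. If $\kappa=0$, then $\lambda'e_i\neq0$ for at least $q$ indices, and the digits agree at those indices. In both cases the two children are within $C_0/M$ of each other in the coordinate $\zeta$, because any $q$ of the $e_i$ are independent. Each class thus contributes at most $C_0$ children, for a total of at most $N_1=2^pC_0$.

Now let $x$ belong to the plate of a *proper* descendant of $\tau$. We claim that
$$\sup_{Q_\sigma}\big|x-w_\sigma-\rho\epsilon_l\,y_\tau\big|\le C_M\rho^2\epsilon_l\tag{5}$$
for an affine function $w_\sigma$ depending only on $\sigma$. Walls that miss $\sigma$ make the same contribution for all its descendants. Walls of level $l+1$ that meet $\sigma$ have
$$\alpha_WL_W=\rho\epsilon_l\,\beta_{i,r}(e_i'\zeta-\gamma_i-r/M),$$
so they contribute $\rho\epsilon_ly_\tau$, up to terms common to all children. The remaining walls are controlled by (1) with $j=2$. Finally, $s$ and the tilt contribute at most $(A+1)\rho^2\epsilon_l$ on $Q_\sigma$. This proves (5).

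After an affine change of coordinates in $\mathbb R^p$, the plates of all proper descendants of $\tau$ therefore lie within $C_M\rho$ of $y_\tau$. As $\sigma$ varies, there are at most $N_0$ configurations $\{y_\tau\}$, and they do not depend on $\rho$. Take $\rho$ so small that every nondegenerate simplex with vertices in one of these configurations has width greater than $2C_M\rho$. Then any points $y_\tau$ within $C_M\rho$ of a hyperplane lie on a common hyperplane.

Given a hyperplane, call a cell *marked* if the hyperplane meets the plate of one of its proper descendants. We have shown that each cell has at most $N_1$ marked children. Ancestors of marked cells are marked, and each cell has at most $N_0M^q$ children. So at most $N_0M^qN_1^{j-1}$ plates of generation $j\ge1$ are met. ∎

From now on, fix $M\ge\max(3,2N_1)$, and then fix $\rho$ as in Lemma 1.

Given $\xi\in\mathbb R^q$, call a cell $\sigma$ of level $l$ *near* if $|\xi-\phi_\sigma|<3M^{-l}$, and *far* otherwise. If $\sigma$ is far and $\tau\subseteq\sigma$, then
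$$|\xi-\phi_\tau|\ge\tfrac23|\xi-\phi_\sigma|\ge2M^{-l},\tag{6}$$
so all descendants of $\sigma$ are far. Partition the cells into *families*. A family is either a single near cell, or a maximal far cell together with all its descendants. Its largest cell is its *head*.

**Lemma 2.** *Let $\xi\in Q^+$. Then $x[\xi]<H(\xi)$ on every plate. For each $t>0$, the hyperplane $\{x:x[\xi]=H(\xi)-t\}$ meets plates from at most $C$ families.*

*Proof.* Consider a family whose head $\sigma$ has level $l$. Either $l=0$ or the parent of $\sigma$ is near. Hence $|\xi-\phi_\tau|\le CM^{-l}$ for every member $\tau$. In particular, there are at most $C$ heads of each level.

Write $a_W=\alpha_W|L_W(\xi)|$, and let $S_\sigma$ consist of the walls in $S(\xi,\sigma)$ of level at most $l$. There are at most $C$ such walls, and each has $|L_W(\xi)|\le CM^{-l}$. We claim that, for $x$ in the plate of any member $\tau$,
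$$c\epsilon_l\le H(\xi)-x[\xi]-\sum_{W\in S_\sigma}a_W\le C\epsilon_l.\tag{7}$$
No wall of level at most $l$ separates $\phi_\tau$ from $\phi_\sigma$. By (2) and (3), the middle expression is therefore the sum of $s$, the tilt, and the $a_W$ for walls in $S(\xi,\tau)$ of level greater than $l$. There are at most $CM^j$ such walls of level $l+j$, each with $a_W\le C\rho^j\epsilon_l$. This gives the upper bound.

For the lower bound, suppose first that $\sigma$ is near. Then $s\ge\epsilon_{l+1}$ and the tilt is at most $\epsilon_{l+1}/2$ in absolute value.

Suppose instead that $\sigma$ is far, and take a coordinate attaining $|\xi-\phi_\tau|$. By (6), the half of the segment $[\xi,\phi_\tau]$ adjacent to $\phi_\tau$ has extent at least $M^{-l}$ in this coordinate. It is therefore crossed by a coordinate wall of level $l+1$, for which $a_W\ge\rho^{l+1}|\xi-\phi_\tau|/2$. The tilt is at most half of this bound in absolute value, leaving at least $\rho\epsilon_l/2$. This proves (7) and the first assertion.

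Now suppose the hyperplane meets a plate of the family. List the walls in $S_\sigma$ with $a_W\ge\epsilon_l$ as $W_1,\dots,W_m$, in decreasing order of $a_W$. Then $m\le C$ and, by (7),
$$c\epsilon_l\le t-\sum_{i=1}^ma_{W_i}\le C\epsilon_l.\tag{8}$$
We show that only boundedly many such lists are possible for given $\xi$ and $t$.

Put $t_i=t-\sum_{i'<i}a_{W_{i'}}$. By (8) and the ordering,
$$\epsilon_l\le a_{W_i}\le t_i\le Ca_{W_i}.$$
Define $j\in\mathbb Z$ by $\epsilon_j\le t_i<\epsilon_{j-1}$. This integer is determined by $t$ and $W_1,\dots,W_{i-1}$. Since $j\le l$, we have $|L_{W_i}(\xi)|\le CM^{-j}$. Consequently $\alpha_{W_i}\ge c\epsilon_jM^j=c\rho^j$, so $W_i$ has level at most $j+C$. At most $C$ walls have level at most $j+C$ and satisfy $|L_W(\xi)|\le CM^{-j}$.

Each entry thus has boundedly many possible values given its predecessors, and the lists have bounded length. For each list, including the empty one, (8) leaves boundedly many levels $l$. Each level has at most $C$ heads, which completes the proof. ∎

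**Lemma 3.** *The one-dimensional marginals of $\nu$ have uniformly bounded densities. For $\xi\in Q$, the maximum of $x[\xi]$ on the support of $\nu$ is $H(\xi)$, and the density of $x[\xi]$ is at least $1/A$ almost everywhere on $[H(\xi)-1,H(\xi)]$.*

*Proof.* Fix $\xi\in\mathbb R^q$ and a value of $x[\xi]$. By (4), a near cell contributes at most $C$ to the density at that value. By (4), (6) and Lemma 1, a family with far head $\sigma$ of level $l$ contributes at most
$$\sum_{j\ge0}\frac{CN_1^j}{M^{l+j}|\xi-\phi_\sigma|}\le\frac{C}{M^l|\xi-\phi_\sigma|}.$$
If $\xi\in Q^+$, Lemma 2 bounds the total by $C$. If $\xi\notin Q^+$, the heads are the $N_0$ cells of level zero, all of which are far. In both cases the density is at most $C/(1+|\xi|)$.

Normalizing $(\xi,1)$ gives a uniform bound for all unit directions with nonzero last coordinate. The other directions follow because an upper bound on densities is preserved under weak limits.

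For the lower bound, let $\xi\in Q$ and $l\ge0$, and choose a cell $\sigma$ of level $l$ whose closure contains $\xi$. Every wall in $S(\xi,\sigma)$ meets $\sigma$ and so has level greater than $l$. By (1) and (2),
$$0\le H(\xi)-x_\sigma[\xi]\le C_0\rho M\epsilon_l=(A-3)\epsilon_{l+1}.$$
The tilt is at most $\epsilon_{l+1}/6$ in absolute value. Integrating first over $s$ shows that, under $\nu_\sigma$, the density of $H(\xi)-x[\xi]$ is at least $1/A$ on $[(A-1)\epsilon_{l+1},(A-1)\epsilon_l]$. As $l$ varies, these intervals cover $(0,1]$. The first assertion of Lemma 2 now identifies the maximum. ∎

**Lemma 4.** *Suppose* (B) *holds and $x_0\in\partial\mathcal K$ has linearly independent outer normals $\theta_1,\theta_2$. Let $T=(\theta_1+\theta_2)'(x_0-X)$. Then $E(1/T)<\infty$. Consequently $P(T\le t)=o(t)$ as $t\downarrow0$, and $rEe^{-rT}\to0$ as $r\to\infty$.*

*Proof.* The vector $Z=(\theta_1'(x_0-X),\theta_2'(x_0-X))$ has nonnegative coordinates, so $\|Z\|\le T$. By (B) and linear independence, $P(|w'Z|\le\delta)\le C\delta$ for all unit vectors $w\in\mathbb R^2$. Averaging over $w$ gives
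$$E\min(1,\delta/\|Z\|)\le C\delta.$$
Divide by $\delta$ and let $\delta\downarrow0$ to obtain $E\|Z\|^{-1}<\infty$. The two limits follow by dominated convergence, with dominating function $1/T$. ∎

### 5.2. Proofs of main results

*Proof of Theorem 1.* An affine change of the variable $\xi$ is a linear change of $x$. We may therefore replace $Q$ by $[-2,2]^q$ in the conclusion of Lemma 3.

Permuting and reflecting coordinates gives a measure $\nu_e$ for each of the $2p$ signed standard basis vectors $e$ of $\mathbb R^p$. These measures have uniformly bounded marginals and are supported in a common ball of radius $R$ about the origin. Whenever the unit vector $\theta$ satisfies $\theta'e\ge\|\theta\|_\infty/2$, the marginal density of $\nu_e$ in direction $\theta$ is at least $c$ within distance $c$ of its right endpoint.

Translate each $\nu_e$ by $Te$, where $T=4R\sqrt p$. Let $\tilde\nu$ be the sum of the translates, and let $\mathcal K$ be the convex hull of its support. If the translate indexed by $e$ attains $\psi(\theta)$, then $T\theta'e+R\ge T\|\theta\|_\infty-R$. Since $\|\theta\|_\infty\ge p^{-1/2}$, this implies $\theta'e\ge\|\theta\|_\infty/2$. Thus every marginal density of $\tilde\nu$ is at least $c$ within distance $c$ of its right endpoint. Replacing $\theta$ by $-\theta$ treats the left endpoint.

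Finally, add Lebesgue measure on $\mathcal K$. Its marginals are uniformly bounded. Since $\mathcal K$ is convex and contains a ball, they are also uniformly bounded below at distance at least $c$ from the endpoints. Normalizing the sum gives the required design. ∎

*Proof of Theorem 2.* Suppose the set of directions is not meagre. After a reflection, we may assume that its intersection with the open upper hemisphere is not meagre. Put
$$G(\xi)=\max_{x\in\mathcal K}x[\xi],\qquad\Phi_r(\xi)=rE\exp\{r(X[\xi]-G(\xi))\}.$$
Each $\Phi_r$ is continuous, and
$$\Phi_r(\xi)=\int_0^\infty rP\{G(\xi)-X[\xi]\le s/r\}\,e^{-s}\,ds.$$
By (B) and dominated convergence, $\Phi_r(\xi)$ has a finite positive limit as $r\to\infty$ for a nonmeagre set of $\xi$. We will rescale to obtain a measure for which $\Phi_r\equiv1$, and show that this forces $q\le2$.

*Localization.* Fix $\eta\in(0,1/2)$. The closed sets
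$$\{\xi:|\Phi_r(\xi)/a-1|\le\eta\ \text{for all }r\ge N\},\qquad a\in\mathbb Q_{>0},\ N\in\mathbb N,\tag{9}$$
cover a nonmeagre set, so one of them contains a closed ball $V$.

The function $G$ is strictly convex on $V$. Indeed, if it were affine on a segment $[\xi_1,\xi_2]$, a point of $\mathcal K$ attaining $G$ at the midpoint would have outer normals $(\xi_1,1)$ and $(\xi_2,1)$. Lemma 4 would give $\Phi_r\to0$ at the midpoint, contrary to (9).

Let $\ell$ be an affine function supporting $G$ at the center $\xi_*$ of $V$. For small $\delta>0$, the function $G-\ell-\delta\|\xi-\xi_*\|^2$ is positive on $\partial V$ and zero at $\xi_*$. It therefore attains its minimum over $V$ at an interior point $\xi_0$. Move $\xi_0$ to the origin and subtract a suitable fixed affine function from $X$. These operations only translate $\Phi_r$, and they give
$$G(0)=0,\qquad G(\xi)\ge\delta\|\xi\|^2\quad\text{on }V.$$
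By convexity, $G\ge0$ everywhere.

*Choice of scale.* The sets $\Sigma_\varepsilon=\{\xi:G(\xi)+G(-\xi)\le\varepsilon\}$ are symmetric convex neighborhoods of the origin. For some $\varepsilon_0\le1/(2N)$ and all $\varepsilon\le\varepsilon_0$, they lie in $V$ and have volume $O(\varepsilon^{q/2})$.

Let $\gamma=q/2-1/8$. Choose $\varepsilon\le\varepsilon_0$ at which $\varepsilon^{-\gamma}\operatorname{vol}(\Sigma_\varepsilon)$ is at least half its supremum over $(0,\varepsilon_0]$. Then
$$\operatorname{vol}(\Sigma_{t\varepsilon})\le2t^\gamma\operatorname{vol}(\Sigma_\varepsilon),\qquad0<t\le1.$$
Let $B$ be the open unit ball. By John's theorem there is a linear map $J$ with $JB\subset\Sigma_\varepsilon\subset qJ\bar B$. The convex function $G_\eta(\xi)=G(J\xi)/\varepsilon$ vanishes at the origin, takes values in $[0,1]$ on $B$, and satisfies
$$\operatorname{vol}\{\xi\in B:G_\eta(\xi)+G_\eta(-\xi)<t\}\le C_qt^\gamma,\qquad 0<t\le1,\tag{10}$$
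where $C_q$ depends only on $q$.

Let $\pi_\eta$ be $(a\varepsilon)^{-1}$ times the law of the affine function $\xi\mapsto X[J\xi]/\varepsilon$. It is carried by affine functions lying below $G_\eta$. By (9),
$$\Big|\,re^{-rG_\eta(\xi)}\int e^{rx[\xi]}\,d\pi_\eta(x)-1\Big|\le\eta,\qquad\xi\in B,\ r\ge1/2.$$

*Passage to the limit.* Along a sequence $\eta\to0$, the functions $G_\eta$ converge locally uniformly on $B$ to a convex function $G_0\ge0$ with $G_0(0)=0$. By Fatou's lemma, $G_0$ satisfies (10).

Write $x=(v,b)$. The Laplace transforms of the finite measures $e^b\pi_\eta$ converge on the open set $\{(r\xi,r-1):\xi\in B,\ r>1/2\}$, which contains the origin. By the continuity theorem for Laplace transforms, these measures converge weakly to a probability measure $e^b\pi$, with
$$\int e^{rx[\xi]}\,d\pi(x)=r^{-1}e^{rG_0(\xi)},\qquad\xi\in B,\ r>1/2.\tag{11}$$
For each $\xi\in B$, weak convergence also gives $x[\xi]\le G_0(\xi)$ for $\pi$-almost every $x$.

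Taking $r=1$ in (11) shows that $G_0$ is a cumulant generating function, and hence smooth. Its gradient vanishes at the origin, and its Hessian $\Gamma$ there is nonsingular. Otherwise, since
$$G_0(\xi)+G_0(-\xi)=\xi'\Gamma\xi+O(\|\xi\|^4),$$
the set in (10) would contain a box with one side of order $t^{1/4}$ and the others of order $t^{1/2}$. Its volume would be at least $ct^{q/2-1/4}$, contradicting (10) as $t\downarrow0$.

*The dimension bound.* Under the probability measure $re^{rb}\pi$, formula (11) gives
$$E(-rb)=1,\qquad E\exp(\lambda'\sqrt r\,v)=\exp\{rG_0(\lambda/\sqrt r)\}\longrightarrow\exp(\lambda'\Gamma\lambda/2)$$
as $r\to\infty$. Thus $\sqrt r\,v$ converges in law to $Z\sim N(0,\Gamma)$.

Let $\Lambda\subset\mathbb R^q$ be a finite set containing the origin. For large $r$, the inequalities $x[\lambda/\sqrt r]\le G_0(\lambda/\sqrt r)$ read
$$-rb\ge\max_{\lambda\in\Lambda}\{\lambda'\sqrt r\,v-rG_0(\lambda/\sqrt r)\}\ge0.$$
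Take expectations and let $r\to\infty$, using Fatou's lemma. Then let $\Lambda$ increase to a dense set. This yields
$$1\ge E\sup_\lambda\{\lambda'Z-\lambda'\Gamma\lambda/2\}=\tfrac12E(Z'\Gamma^{-1}Z)=q/2.$$
Hence $p\le3$, a contradiction. ∎

*Proof of Corollary 1.* Examples for $p\le3$ were given in Section 3.1. Conversely, suppose (S) holds. The lengths of the intervals $\mathcal U_\theta$ are bounded above and away from zero. The bound on $f_\theta''$, together with $\int|f_\theta|=1$, then gives uniform bounds on $f_\theta$ and $f_\theta'$. So (B) holds, and every $f_\theta$ has a positive limit at $\psi(\theta)$. The limit in Theorem 2 thus exists and is positive for all $\theta$. Since the sphere is not meagre, $p\le3$. ∎

*Proof of Theorem 3.* Existence for $p\le k+2$ was noted in Section 3.1. Suppose that (U$_k$) holds with $k\ge2$ and $p\ge k+3$.

*Shape of the caps.* Let $D$ be a cap in direction $\theta$ whose depth $t$ is at most half the length of $\mathcal U_\theta$. Let $D_0$ be its base, and let $r(D_0)$ be the inradius of $D_0$ within its hyperplane.

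The cap contains a cone of height $t$ over $D_0$. Central projection from a point of $\mathcal K$ minimizing $\theta'x$ shows that each section of $D$ parallel to $D_0$ lies in a translate of $2D_0$. It also shows that each point of $D$ is within $Ct$ of $D_0$. Therefore, for every $k$-dimensional subspace $E$ containing $\theta$,
$$\mu(D)\asymp\operatorname{vol}_k(\Pi_ED)\asymp t\operatorname{vol}_{k-1}(\Pi_ED_0).$$

Let $\lambda_1\ge\dots\ge\lambda_q$ be the semiaxes of a John ellipsoid of $D_0$. Choose $E$ to be spanned by $\theta$, the $k-2$ axes numbered $2,\dots,k-1$, and either the first or the last axis. Since $\mu(D)$ does not depend on this choice, $\lambda_1\le C\lambda_q$.

Because $\mathcal K$ contains a ball, any section at distance at least $t$ from both parallel supporting hyperplanes has inradius at least $ct$. Altogether,
$$t\le Cr(D_0),\qquad\operatorname{diam}D\le Cr(D_0),\qquad\mu(D)\ge ct\,r(D_0)^{k-1}.\tag{12}$$

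*Comparison with curvature.* Choose coordinates so that the origin is an extreme point of $\mathcal K$ and the positive vertical axis contains an interior point. Let $F$ be the convex function describing the lower boundary of $\mathcal K$. Near the origin, $F$ is Lipschitz and the upper boundary is at least $F+c$. Moreover, $F$ is not affine on any ball about the origin. Its distributional Laplacian $\Delta F$ is therefore a nonnegative measure with $\Delta F(O)>0$, where $O$ is a fixed small ball about the origin.

For $v\in O$ and small $w>0$, let $\ell$ minimize $\ell(v)$ among affine functions that dominate $F$ on the closed ball $B(v,2w)$. Comparison with a constant function gives $\ell(v)\le F(v)+Cw$. Domination then gives $\|\nabla\ell\|\le C$, and a minimizer exists by compactness. The point $v$ lies in the convex hull of the contact points of $\ell$ and $F$ in this ball, since otherwise $\ell$ could be tilted and lowered at $v$.

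Put $g=\max_{B(v,2w)}(\ell-F)$. Integrating by parts against a bump function gives
$$\Delta F(B(v,w))\le Cw^{q-2}g.\tag{13}$$

Suppose $g>0$. By concavity of $\ell-F$, the contact points lie on the sphere $\partial B(v,2w)$ and on the boundary of the convex set $\{F\le\ell\}$. This set contains the ball, so it lies in the ball's tangent half-spaces at those points. The normals of these half-spaces have the origin in their convex hull. Hence $\{F\le\ell\}$ has inradius $2w$.

Let $D$ be the part of $\mathcal K$ below the graph of $\ell$. For small $w$, its base projects onto a set lying between $B(v,2w)$ and $\{F\le\ell\}$, so $r(D_0)\asymp w$. The complementary cap has depth at least $c$. By the first inequality in (12), $D$ must be the shallower of the two caps when $w$ is small. Its depth is at least $cg$.

It follows from (12) that $D\subset B(v,Cw)\times\mathbb R$ and $\mu(D)\ge cgw^{k-1}$. Combining this with (13),
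$$\Delta F(B(v,w))\le Cw^{p-k-2}\,\mu\big(B(v,Cw)\times\mathbb R\big).$$
This inequality also holds when $g=0$. Sum it over a maximal $w$-separated subset of $O$. The enlarged balls have bounded overlap, so $\Delta F(O)\le Cw^{p-k-2}$. Letting $w\downarrow0$ contradicts $\Delta F(O)>0$. ∎

*Proof of Proposition 1.* (a) Let $x\in\mathcal K$ be farthest from the origin, and take $\theta=x/\|x\|$. The cap of depth $t$ lies in a cap of a Euclidean ball, so its volume is $O(t^{(p+1)/2})=o(t)$. Its probability is at least $ct$.

(b) By Lemma 4 and the lower bound in (U$_1$), each boundary point has a unique outer unit normal. For a convex body, this implies that the boundary is $C^1$.

(c) Suppose $\partial\mathcal K$ is twice differentiable at $x$ with positive Gauss curvature. The cap of depth $t$ at $x$ then lies within distance $C_x\sqrt t$ of $x$. Thus, for some integer $j$, we have $\mu(B(x,r))\ge r^2/j$ for all $r\le1/j$. For fixed $j$, a packing argument covers all such points by $O(r^{-2})$ balls of radius $r$. They have zero surface measure when $p\ge4$, and Aleksandrov's theorem gives the first assertion.

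If $\partial\mathcal K$ were $C^2$, the area formula would show that its Gauss map has a null image, whereas this map is onto the sphere. The same argument applies to a semialgebraic body. In that case the Gauss map is smooth outside a semialgebraic set of dimension at most $p-2$, whose image also has dimension at most $p-2$.

(d) The assertion is affine invariant, so assume that $X$ is centered with identity covariance. Since $E\|X\|^2=p$, some $\mathcal U_\theta$ contains $[0,\sqrt p]$. Then
$$1=E(\theta'X)^2\ge\tfrac13p^{3/2}\operatorname*{ess\,inf}_{\mathcal U_\theta}f_\theta.$$
Any density with unit variance has essential supremum at least $1/\sqrt{12}$. Combining the two bounds gives the result. ∎

*Proof of Corollary 2.* Let $\mu_n$ be the empirical law of the predictors. Slabs form a Vapnik–Chervonenkis class. By the relative deviation inequalities [5, Theorem 5.1], with probability tending to one, every slab $D$ satisfies
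$$|\mu_n(D)-\mu(D)|\le C\Big\{\sqrt{\mu(D)\log n/n}+\log n/n\Big\}.$$
Work on this event. At most $Cnh$ of the $U_i$ lie in $[-h,h]$, so $|\hat\mu_j|\le Ch^j$.

Choose $\delta>0$ with $K\ge c$ on $[-\delta,\delta]$. Within distance $\delta h$ of $u$, the interval $\mathcal U_\theta$ contains two subintervals of length $\delta h/3$ separated by a gap of the same length. Each contains at least $cnh$ projected observations. The identity
$$\hat\sigma^2=\frac1{2n^2}\sum_{i,j}K_h(U_i)K_h(U_j)(U_i-U_j)^2$$
now gives $\hat\sigma^2\asymp h^2$.

Consequently $|\hat r_i|\le C/h$, and at most $Cnh$ weights are nonzero. This proves both upper bounds on the weights. The remaining lower bound follows from $\sum_i\hat r_i=n$ and the Cauchy–Schwarz inequality. ∎

## References

[1] A. Akopyan, R. Karasev and F. Petrov. Bang's problem and symplectic invariants. arXiv:1404.0871.

[2] F. Balabdaoui, C. Durot and H. Jankowski. Least squares estimation in the monotone single index model. *Bernoulli* 25, 2019. arXiv:1610.06026.

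[3] A. Beurling and L. Ahlfors. The boundary correspondence under quasiconformal mappings. *Acta Mathematica* 96, 1956.

[4] S. Bhattacharjee and H.-G. Müller. Single index Fréchet regression. *Annals of Statistics* 51, 2023. arXiv:2108.05437.

[5] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 2005.

[6] L. A. Caffarelli. A localization property of viscosity solutions to the Monge–Ampère equation and their strict convexity. *Annals of Mathematics* 131, 1990.

[7] V. Coll, J. Dodd and M. Harrison. The Archimedean projection property. arXiv:1504.02941.

[8] R. J. Gardner. Relative width measures and the plank problem. *Pacific Journal of Mathematics* 135, 299–312, 1988.

[9] A. Ghosal, W. Meiring and A. Petersen. Fréchet single index models for object response regression. *Electronic Journal of Statistics* 17, 1074–1112, 2023. arXiv:2108.06058.

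[10] H. Ichimura. Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics* 58, 1993.

[11] J. Ilmavirta and G. P. Paternain. Functions of constant geodesic X-ray transform. arXiv:1812.03515.

[12] L. V. Kovalev and D. Maldonado. Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois Journal of Mathematics* 49, 2005.

[13] A. Petersen and H.-G. Müller. Fréchet regression for random objects with Euclidean predictors. *Annals of Statistics* 47, 691–719, 2019.

[14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press, 2014.

[15] P. Shmerkin and V. Suomala. Sets which are not tube null and intersection properties of random measures. *Journal of the London Mathematical Society* 91, 2015.
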